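# A short proof of the oracle inequality for sparse additive quantile models: a moment approach

Claude

*Autonomous unpublished manuscript*

**Abstract** Lv, He and Wang (2017) bounded the excess risk and the estimation error of additive quantile regression with a sparsity-smoothness penalty over a reproducing kernel Hilbert space (RKHS). We give a short proof of their theorem. A single moment inequality, valid for all Lipschitz transformations of one fixed ball, controls the random penalty, the quantile score and the empirical risk. The only probabilistic results imported are the symmetrization, contraction and Khintchine inequalities. Chaining, peeling, local Rademacher fixed points and Talagrand's concentration inequality are not used. The restriction $p\ge 2\log n$ is removed, and the risk bound needs no constraint on the fitted components.

**Keywords** Additive models · Contraction inequality · Oracle inequality · Quantile regression · Reproducing kernel Hilbert space

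## 1 Introduction

We study the estimation of a conditional quantile when the number $p$ of covariates may far exceed the sample size $n$. Given independent copies $\{(x_i,y_i)\}_{i=1}^n$ of a pair $(x,y)$ and a level $\tau\in(0,1)$, the sparse additive quantile regression (QR) model is

$$
y_i=\mu_\tau+\sum_{j\in S}f_j^*(x_{ij})+\epsilon_i,\qquad \mathbb P(\epsilon_i\le 0\mid x_i)=\tau, \tag{1}
$$

where $S\subset\{1,\dots,p\}$ is an unknown set of size $s$. The errors need no moments, and the coordinates of $x$ may be arbitrarily dependent.

Penalties that combine an empirical norm with a smoothness norm have been widely studied. Meier et al. (2009) introduced the one used here for mean regression. Koltchinskii and Yuan (2010) and Raskutti et al. (2012) obtained fast rates over kernel classes for losses of quadratic type. Tan and Zhang (2017) derived slow and fast rates for least squares, using entropy integrals and a separate analysis of empirical norms. Haris et al. (2019) treated more general losses under a fixed design. For QR, Theorem 1 of Lv et al. (2017) gives a slow rate without any compatibility condition. Lv et al. (2018) obtained slow and fast rates for a different, twofold penalty; we have not compared their proofs with ours in detail.

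The proof of Lv et al. (2017) passes through five lemmas and two propositions, and has three separate probabilistic parts. The score is bounded by a weighted empirical process inequality of van de Geer (2000), which rests on chaining and peeling. Empirical and population norms are compared through local Rademacher complexities and a theorem of Koltchinskii and Yuan (2010), whose analysis uses Talagrand's concentration inequality. The empirical risk is handled by a deviation bound that is uniform over two radii, their Proposition 4, which is stated without proof.

In this paper, one estimate replaces all three parts. We apply an arbitrary 1-Lipschitz map to the unit ball of the population penalty, and let $M$ be the largest $L^m$ norm of the resulting uniform deviations, with $m$ of order $\log p$. A truncated square is one such map, so the cost of passing between the empirical and population penalties is bounded by $M$ itself. This gives a linear inequality for $M$. Markov's inequality then supplies the required probability. The usual cone argument places the estimation error in a ball of deterministic radius, so only one radius is needed.

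The ingredients have well-known origins. Eigenvalue bounds for kernel Rademacher processes appear in Mendelson (2002) and Bartlett et al. (2005), and the volume comparison between eigenvalues and entropy is classical (Carl and Stephani 1990). Moments of order $\log p$ were used for multiple kernels by Cortes et al. (2009) and Kloft and Blanchard (2011). Bounding the deviation of empirical norms in terms of itself is a device of Rudelson (1999); see also van de Geer (2013, Sect. 2). The cone argument is that of Belloni and Chernozhukov (2011) and Lv et al. (2017). Localization by convexity is familiar from van de Geer (2008) and Bühlmann and van de Geer (2011). Our contribution is to run the self-bounding argument over all Lipschitz maps at once and in high moments, which makes the remaining machinery unnecessary.

Section 2 defines the estimator, and Sect. 3 states the theorem. Section 4 gives two examples that clarify the original statement and play no part in the proof. The complete proof is in the Appendix.

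## 2 Penalized approach

### 2.1 Preambles

Let $\mathcal H_1,\dots,\mathcal H_p$ be RKHSs whose kernels satisfy $K_j(u,u)\le1$, and denote each of their norms by $\|\cdot\|_{\mathcal H}$. Then $\|g\|_\infty\le\|g\|_{\mathcal H}$. As usual, the spaces are taken to be separable with measurable elements, so the suprema below are random variables. They may consist of centered functions, but centering is never used.

An element of $\mathcal H_j$ is regarded as a function of the $j$th covariate. The symbol $f$ denotes both a tuple $(f_1,\dots,f_p)\in\prod_j\mathcal H_j$ and its sum. We write $\|f\|_n^2=n^{-1}\sum_i f(x_i)^2$ and $\|f\|_q^q=\mathbb E|f(x)|^q$. As in Sect. 4 of Lv et al. (2017), the target $f^*$, with $f_j^*=0$ for $j\notin S$, belongs to

$$
\mathcal F=\{f:\ \|f_j\|_{\mathcal H}\le1\text{ for all }j\}.
$$

### 2.2 Regularized QR with the combined penalty

The quantile loss $\ell_\tau(u)=u(\tau-1_{\{u\le0\}})$ is convex and 1-Lipschitz. We take the intercept to be known and set $\mu_\tau=0$, as the proofs of Lv et al. (2017) do. Estimated intercepts are discussed in Sect. 4.1 and Remark 1. Put

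$$
\mathcal E_n(f)=\frac1n\sum_{i=1}^n\ell_\tau(y_i-f(x_i)),\qquad
\mathcal E(f)=\mathbb E\big[\ell_\tau(y-f(x))-\ell_\tau(y)\big].
$$

Subtracting $\ell_\tau(y)$ makes the risk finite and does not affect differences of risks.

Let $\mathcal D\subset\prod_j\mathcal H_j$ be any convex set containing $f^*$. The estimator is

$$
\hat f\in\arg\min_{f\in\mathcal D}\{\mathcal E_n(f)+\lambda_nI_n(f)\}, \tag{2}
$$

where

$$
I_n(f)=\sum_{j=1}^pJ_n(f_j),\qquad J_n(g)=\sqrt{\|g\|_n^2+\rho_n\|g\|_{\mathcal H}^2}.
$$

This covers the unconstrained program displayed by Lv et al. (2017), as well as the case $\mathcal D=\mathcal F$ used in their proof.

## 3 Statistical theory

This section states the bounds on the excess risk and the estimation error. Let $H_j(t)$ be the logarithm of the smallest number of $\|\cdot\|_n$-balls of radius $t$ that cover the unit ball of $\mathcal H_j$.

**Assumption A1** There are $A>0$ and $\alpha\in(0,1)$ such that, almost surely, $H_j(t)\le At^{-2(1-\alpha)}$ for all $t>0$ and all $j$.

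The second assumption is needed only for the estimation error. It involves the cone

$$
\mathcal F_S=\Big\{f:\ I_n(f)\le4\sum_{j\in S}J_n(f_j)\Big\}.
$$

**Assumption A2** There are $C_1>0$ and $q\in(0,2)$ such that, almost surely,

$$
\mathcal E(f)-\mathcal E(f^*)\ge C_1^2\|f-f^*\|_q^2
$$

for all $f\in\mathcal D$ with $f-f^*\in\mathcal F_S$ and $I_n(f-f^*)\le I_n(f^*)$.

Lv et al. (2017) impose this inequality for $f\in\mathcal F_S$, while their cone property concerns $\hat f-f^*$. Our assumption follows from theirs whether the cone condition is placed on $f$ or on $f-f^*$. Indeed, $I_n(f-f^*)\le I_n(f^*)$ implies

$$
\sum_{j\notin S}J_n(f_j)\le\sum_{j\in S}\{J_n(f_j^*)-J_n(f_j-f_j^*)\}\le\sum_{j\in S}J_n(f_j),
$$

and hence $f\in\mathcal F_S$.

Fix any $c_0>0$ and $N\ge4$, and let

$$
\mu_n=\Big(\frac{c_0\log p}{2n}\Big)^{\frac1{2(2-\alpha)}},\qquad
\eta\ge\max\Big\{1,\ \frac{10^6AN}{\alpha c_0}\Big\}. \tag{3}
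$$

**Theorem 1** *Let $p\ge2$, $\lambda_n=\eta\mu_n$ and $\rho_n=\eta\mu_n^2$. Under Assumption A1, with probability at least $1-3p^{-N}$, every solution of (2) satisfies*

$$
\mathcal E(\hat f)-\mathcal E(f^*)\le2s\lambda_n\sqrt{1+\rho_n}\le2s\eta^{3/2}\mu_n\sqrt{1+\mu_n^2}. \tag{4}
$$

*If Assumption A2 also holds, then on the same event*

$$
\|\hat f-f^*\|_q^2\le 8C_1^{-2}s\eta^{3/2}\mu_n\sqrt{1+\mu_n^2}. \tag{5}
$$

This contains Theorem 1 of Lv et al. (2017). That theorem has the same tuning parameters, with $\eta$ sufficiently large. It has $8\sqrt2$ in place of $2$ in the last bound of (4), and it assumes $p\ge2\log n$. Its probability bound, $1-c_0p^{-1/c_0}-3p^{-N/2}$, is smaller than ours and is vacuous for $p=1$.

When $\log p=\mathcal O(n)$, which includes the regime of that paper, (5) reads

$$
\|\hat f-f^*\|_q=\mathcal O\Big(\sqrt s\,\Big(\frac{\log p}{n}\Big)^{\frac1{4(2-\alpha)}}\Big).
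$$

This is their second conclusion, with the dependence of its constant on $s$ made explicit.

## 4 Two examples

The following examples show that the convention on the intercept and a dependence on $s$ in (5) are both necessary.

In both, $p=n$, $\tau=1/2$, $\mu_\tau=0$, $\mathcal D=\mathcal F$, and $c_0,\eta$ are fixed. The error is uniform on $[-1/8,1/8]$ and independent of $x=(x^{(1)},\dots,x^{(p)})$. Inactive covariates are identically zero. The kernel is $K(u,v)=uv$ on $[-1,1]$, which can be mapped affinely to $[0,1]$. Its unit ball has covering numbers at most $\lceil1/t\rceil$, so A1 holds.

The function $h(u)=\mathbb E[\ell_\tau(\epsilon-u)-\ell_\tau(\epsilon)]$ is even and convex, and equals $2u^2$ near zero. Hence $h(u)\ge cu^2$ on $[-3,3]$ for an absolute constant $c>0$. Jensen's inequality gives $\mathcal E(f)-\mathcal E(f^*)\ge h(\|f-f^*\|_1)$. In both examples $\|f-f^*\|_2^2\le8$ on $\mathcal F$, so the inequality of A2 holds on all of $\mathcal F$ with $q=1$ and $C_1^2=c$.

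### 4.1 The marginal quantile as intercept

When defining their method, Lv et al. (2017) suggest subtracting the sample $\tau$-quantile $\hat\mu$ of the responses. The theorem can fail with this choice.

Let $f^*=x^{(1)}$, where $x^{(1)}$ equals $-1/2$ with probability $2/3$ and $1$ otherwise. With probability tending to one, more than half of the responses lie within $1/8$ of $-1/2$, and so does $\hat\mu$. For $f=\beta x^{(1)}$ with $\beta>1/2$, every residual $y_i-\hat\mu-\beta x_{i1}$ with $x_{i1}=-1/2$ is then positive. The slope of the empirical risk in $\beta$ is therefore at least $-(2n)^{-1}\sum_ix_{i1}=\mathcal O_P(n^{-1/2})$. The slope of the penalty is at least $\lambda_n/2$, which is of larger order.

Thus $\hat\beta\le1/2$ with probability tending to one, whereas the true coefficient is $1$. The excess risk does not tend to zero.

### 4.2 Dependence on the sparsity

Let $s\to\infty$ through even integers with $s\mu_n\to0$, and put $\theta^2=\lambda_n\sqrt s/32$. For independent fair signs $\xi_k,\zeta_k$, $k\le s/2$, set

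$$
x^{(2k-1)}=\frac{\theta\zeta_k+\xi_k}{\sqrt s},\qquad
x^{(2k)}=\frac{\theta\zeta_k-\xi_k}{\sqrt s},\qquad
f^*=\sum_{j\le s}x^{(j)}=\frac{2\theta}{\sqrt s}\sum_k\zeta_k.
$$

Write $a(y)=1/2-1_{\{y\le0\}}$. The sign $\xi_k$ is independent of $y$, flipping $\zeta_k$ changes $f^*$ by $4\theta/\sqrt s$, and the error density is at most $4$. Hence

$$
|\mathbb E[a(y)x^{(j)}]|\le\frac{8\theta^2}{s}=\frac{\lambda_n}{4\sqrt s}.
$$

Since $\sqrt{(\log n)/n}=o(\lambda_n)$, Hoeffding's inequality shows that, with probability tending to one,

$$
\Big|\frac1n\sum_ia(y_i)x_{ij}\Big|<\frac{\lambda_n}{2\sqrt s}\le\lambda_n\|x^{(j)}\|_n\qquad\text{for all }j\le s.
$$

The subgradient inequality at zero then forces $\hat f=0$. By the central limit theorem, $\|\hat f-f^*\|_1\asymp\theta\asymp s^{1/4}\mu_n^{1/2}$. So no bound $\mathcal O(\mu_n^{1/2})$ holds uniformly in $s$, however slowly $s$ diverges.

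## 5 Conclusion

The oracle inequality of Lv et al. (2017) follows from one moment bound on one deterministic ball. The Hilbert structure turns the entropy condition into a bound on an eigenvalue sum, and contraction transfers that bound to every process in the proof. The result holds for all $n\ge1$ and $p\ge2$. We have not tried to optimize the numerical constant in (3).

## Appendix: Main Proofs

Write $\lambda=\lambda_n$, $\rho=\rho_n$ and $m=N\log p$, so that $m\ge2$. The population penalty is

$$
I(f)=\sum_{j=1}^pJ(f_j),\qquad J(g)=\sqrt{\|g\|_2^2+\rho\|g\|_{\mathcal H}^2}.
$$

It satisfies $\|f\|_\infty\le I(f)/\sqrt\rho$.

Let $P$ be the law of $(x,\epsilon)$ and $P_n$ its empirical version. Let $\sigma=(\sigma_1,\dots,\sigma_n)$ be independent fair signs, independent of the data, and put $R_nf=n^{-1}\sum_i\sigma_if(x_i)$. Denote by $\Psi$ the set of measurable functions $\psi(u,\epsilon)$ that are 1-Lipschitz in $u$ and vanish at $u=0$.

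We use the following textbook inequalities. Khintchine's inequality (see Haagerup 1981) gives

$$
\|\sigma^Tu\|_{L^m}\le\sqrt m\qquad\text{for every unit vector }u\in\mathbb R^n. \tag{6}
$$

For a nonrandom, uniformly bounded class $\mathcal G$ and $\psi\in\Psi$,

$$
\Big\|\sup_{f\in\mathcal G}|(P_n-P)\psi(f(x),\epsilon)|\Big\|_{L^m}
\le4\Big\|\sup_{f\in\mathcal G}|R_nf|\Big\|_{L^m}. \tag{7}
$$

This is symmetrization (van der Vaart and Wellner 1996, Lemma 2.3.1) followed by contraction (Ledoux and Talagrand 1991, Theorem 4.12). Each is applied with the convex function $t^m$ and contributes a factor $2$.

The first lemma concerns a fixed design.

**Lemma 1** *Let $W=\sup_{I_n(f)\le1}|R_nf|$. For every design satisfying the bound in Assumption A1, $\|W\|_{L^m(\sigma)}\le\sqrt\rho/200$.*

*Proof* Fix $j$ and take the singular value decomposition of the evaluation map,

$$
n^{-1/2}\big(g(x_{ij})\big)_{i\le n}=\sum_k\sqrt{\gamma_k}\,\langle g,\phi_k\rangle_{\mathcal H}\,u_k,\qquad g\in\mathcal H_j,
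$$

where $(\phi_k)$ and $(u_k)$ are finite orthonormal systems in $\mathcal H_j$ and $\mathbb R^n$. The Euclidean norm of this vector is $\|g\|_n$.

If $d$ of the $\gamma_k$ exceed $t$, the image of the unit ball contains a $d$-dimensional ball of radius $\sqrt t$. Comparing volumes, at least $e^d$ balls of radius $\sqrt t/e$ are needed to cover it. Thus $d\le H_j(\sqrt t/e)\le e^2At^{\alpha-1}$, and

$$
\sum_k\frac{\gamma_k}{\gamma_k+\rho}\le\frac1\rho\sum_k\min(\gamma_k,\rho)
=\frac1\rho\int_0^\rho\#\{k:\gamma_k>t\}\,dt\le\frac{e^2A}{\alpha}\rho^{\alpha-1}. \tag{8}
$$

Since $\sum_k(\gamma_k+\rho)\langle g,\phi_k\rangle_{\mathcal H}^2\le J_n(g)^2$, the Cauchy–Schwarz inequality gives

$$
|R_ng|\le W_jJ_n(g),\qquad W_j^2=\frac1n\sum_k\frac{\gamma_k}{\gamma_k+\rho}(\sigma^Tu_k)^2.
$$

By the triangle inequality in $L^{m/2}$, (6) and (8), we have $\|W_j\|_{L^m(\sigma)}^2\le e^2Am\rho^{\alpha-1}/(\alpha n)$.

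Finally, $W\le\max_jW_j$, so $W^m\le\sum_jW_j^m$. Using $p^{2/m}\le e^{1/2}$, $m/n=2N\mu_n^{4-2\alpha}/c_0$, $\rho\ge\mu_n^2$ and (3), we obtain

$$
\|W\|_{L^m(\sigma)}^2\le p^{2/m}\,\frac{e^2Am}{\alpha n}\rho^{\alpha-1}\le\frac{25AN}{\alpha c_0}\mu_n^2\le\frac{\rho}{200^2}.\qquad\square
$$

The next result is the only deviation bound we need. For $\psi\in\Psi$, define

$$
Z_\psi=\sup_{I(f)\le1}|(P_n-P)\psi(f(x),\epsilon)|.
$$

The truncated square $\psi_0(u,\epsilon)=\tfrac12\sqrt\rho\,\min(u^2,1/\rho)$ belongs to $\Psi$.

**Proposition 1** *For all $f$,*

$$
|I_n(f)-I(f)|\le\frac{2Z_{\psi_0}}{\sqrt\rho}\,I(f). \tag{9}
$$

*Under Assumption A1, $\mathbb P(Z_\psi>\sqrt\rho/8)\le p^{-N}$ for each $\psi\in\Psi$.*

*Proof* If $g\in\mathcal H_j$ and $J(g)=1$, then $g^2\le1/\rho$, so the truncation in $\psi_0$ is inactive. Therefore

$$
|J_n(g)-1|\le|J_n(g)^2-1|=|(P_n-P)g^2|\le2Z_{\psi_0}/\sqrt\rho.
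$$

Rescaling and summing over $j$ proves (9).

Let $M=\sup_{\psi\in\Psi}\|Z_\psi\|_{L^m}$, which is finite because $Z_\psi\le2/\sqrt\rho$. By (9),

$$
\sup_{I(f)\le1}|R_nf|\le\big(1+2Z_{\psi_0}/\sqrt\rho\big)W.
$$

The factor in parentheses does not depend on $\sigma$. Applying (7), and then Lemma 1 conditionally on the data, gives

$$
M\le4\cdot\frac{\sqrt\rho}{200}\Big(1+\frac{2M}{\sqrt\rho}\Big)=\frac{\sqrt\rho}{50}+\frac M{25}.
$$

Hence $M\le\sqrt\rho/48$. Markov's inequality yields $\mathbb P(Z_\psi>\sqrt\rho/8)\le6^{-m}\le p^{-N}$. $\square$

*Proof of Theorem 1* Put $\widehat\Delta=\hat f-f^*$ and $b=s\sqrt{1+\rho}$. Since $f^*\in\mathcal F$, we have $I_n(f^*)\le b$. Let $r=8b$, and consider two further members of $\Psi$:

$$
\psi_1(u,\epsilon)=u(\tau-1_{\{\epsilon\le0\}}),\qquad
\psi_2(u,\epsilon)=\frac{\ell_\tau(\epsilon-ru)-\ell_\tau(\epsilon)}{r}.
$$

(If $s=0$, omit $\psi_2$; inequality (11) below then gives $\hat f=f^*$.)

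By Proposition 1, with probability at least $1-3p^{-N}$,

$$
\max\{Z_{\psi_0},Z_{\psi_1},Z_{\psi_2}\}\le\sqrt\rho/8\le\lambda/8.
$$

We work on this event. By (9), $I(f)\le2I_n(f)$ for all $f$.

Convexity gives $\ell_\tau(\epsilon-u)-\ell_\tau(\epsilon)\ge-\psi_1(u,\epsilon)$. Also, $\psi_1$ is linear in $u$, and $P\psi_1(f(x),\epsilon)=0$ for every $f$ by (1). Together with the minimality of $\hat f$, this shows that

$$
-\frac\lambda2I_n(\widehat\Delta)\le-Z_{\psi_1}I(\widehat\Delta)\le\mathcal E_n(\hat f)-\mathcal E_n(f^*)\le\lambda\{I_n(f^*)-I_n(\hat f)\}. \tag{10}
$$

Divide by $\lambda$ and add $I_n(\widehat\Delta)$ to both ends. On the right, the terms with $j\notin S$ cancel. Since $J_n(\hat f_j)\ge|J_n(\widehat\Delta_j)-J_n(f_j^*)|$, we get

$$
\frac12I_n(\widehat\Delta)\le\sum_{j\in S}\{J_n(\widehat\Delta_j)+J_n(f_j^*)-J_n(\hat f_j)\}
\le2\sum_{j\in S}\min\{J_n(\widehat\Delta_j),J_n(f_j^*)\}. \tag{11}
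$$

Thus $\widehat\Delta\in\mathcal F_S$ and $I_n(\widehat\Delta)\le4I_n(f^*)\le4b$. In particular, $I(\widehat\Delta/r)\le1$. The definition of $Z_{\psi_2}$ and (10) now give

$$
\mathcal E(\hat f)-\mathcal E(f^*)\le\mathcal E_n(\hat f)-\mathcal E_n(f^*)+rZ_{\psi_2}\le\lambda b+\frac{r\lambda}8=2\lambda b. \tag{12}
$$

Since $1+\rho\le\eta(1+\mu_n^2)$, this proves (4).

By (11), Assumption A2 applies to $f^*+\widehat\Delta/4\in\mathcal D$. Convexity of $\mathcal E$ then yields

$$
\frac{C_1^2}{16}\|\widehat\Delta\|_q^2\le\mathcal E(f^*+\widehat\Delta/4)-\mathcal E(f^*)\le\frac14\{\mathcal E(\hat f)-\mathcal E(f^*)\},
$$

and (5) follows from (4). $\square$

**Remark 1** Suppose that (2) is computed with any estimated intercept $\hat\mu$, and fix $\delta>0$. When $|\hat\mu-\mu_\tau|\le\delta$, the last bound in (10) increases by at most $2\delta$. Taking $r=8(b+\delta/\lambda)$, the same argument bounds the left side of (12) by $2\lambda b+3\delta$. Hence (4) holds with an additional term $3\delta$, with probability at least $1-3p^{-N}-\mathbb P(|\hat\mu-\mu_\tau|>\delta)$.
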